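# The Dilemma Number Characterizes Experiment Planning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiment planning, a contextual bandit learner must fix its data collection policies before it sees any reward. Known guarantees for nonlinear rewards rest on sufficient conditions, such as a small eluder dimension. We introduce a combinatorial parameter, the *dilemma number* $D$, that is necessary and sufficient in the worst case over the sets of available actions. For every structure on the rewards across actions, planning with $N$ candidate reward functions takes order $D\log N$ samples once $N$ is polynomially large, up to a factor $\log(1/\epsilon)$ in the accuracy $\epsilon$. For an arbitrary reward class, which may be infinite and nonconvex, planning is possible with polynomially many samples if and only if $D$ is polynomial. Both results follow from a Helly-type theorem: after deleting actions, every obstruction to planning can be replaced by one made of pairs of functions. We also characterize polynomial adaptive learnability for every class in this model, and thereby identify the classes for which adaptivity gives a superpolynomial advantage.

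## 1 Introduction

Contextual bandits are used to personalize decisions in health care, education and online services. Most algorithms revise their sampling policy as rewards arrive. This can be impractical when outcomes take weeks to observe, or when each new policy needs human approval. The experimenter must then commit to a design, run it once, and compute a good policy from the data.

Zanette et al. [2] formulated this *experiment planning* problem and solved it for linear rewards. Pacchiano, Lee and Brunskill [1] considered a general finite class $\mathcal F$. They showed that $\widetilde O(\min\{d_{\rm eluder},|\mathcal A|\}\log|\mathcal F|/\epsilon^2)$ samples suffice, where $d_{\rm eluder}$ is the eluder dimension [3] and $\mathcal A$ is the action set. Their main open problem asks for the complexity measure that governs planning, and for an algorithm that attains it. The nonlinear F-design of Agarwal et al. [4] gives a further sufficient condition. Both approaches aim to predict the reward of every action. This can be exponentially harder than choosing a good action (Proposition 4.5).

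We solve the problem in the model where each context comes with an arbitrary finite *menu* of available actions. This is the model in which the eluder dimension was introduced [3]. For linear rewards it amounts to allowing an arbitrary feature map, as in [2].

**Adaptive Learning with Function Approximation.** For a fixed action set, the decision-estimation coefficient (DEC) determines adaptive sample complexity up to a factor $\log|\mathcal F|$ [6, 7]. The fractional covering number decides learnability, but leaves an exponential gap in sample complexity [8, 9]. Chen et al. [8] combine the two to obtain a polynomial gap for convex classes. Brukhim et al. [10] show that no combinatorial dimension characterizes noiseless bandit learnability, because one added action can reveal the answer. A menu can withhold such an action, and this leaves room for a combinatorial theory.

**Contributions.** A *dilemma* is a prior on two reward functions. The dilemma number $D(\mathcal G,\epsilon)$ of a class $\mathcal G$ counts how many dilemmas can matter for the choice of action on one menu, while no action is informative about many of them.

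In Section 4 we consider classes of $N$ reward functions whose dependence on the action is described by $\mathcal G$. For every $\mathcal G$, and every $N$ above a polynomial threshold, the minimax number of samples satisfies
$$
c\,D(\mathcal G,4\epsilon)\log N\ \le\ T_{\rm plan}(\mathcal G,N,\epsilon)\ \le\ C\Big(1+D\Big(\mathcal G,\frac{c\,\epsilon}{\log(1/\epsilon)}\Big)\Big)\log N .
$$
The upper bound uses one sampling policy and no offline contexts. The lower bound holds even when the context distribution is known.

In Section 5 we remove the cardinality altogether. For every class $\mathcal G$, planning is possible exactly when $D(\mathcal G,\cdot)$ is finite. It is possible with polynomially many samples exactly when $D(\mathcal G,\cdot)$ is polynomial. No covering, convexity or smoothness assumption is made.

In Section 6 we prove the adaptive counterpart. When menus vary, the polynomial characterization that [8] obtained for convex classes has an analogue for all classes.

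## 2 Further Related Work

**Design of Experiments.** Optimal design for linear models goes back to Kiefer and Wolfowitz [11]. Maiti et al. [12] study the minimax complexity of fixed designs for linear best arm identification. Qin and Zhang [5] extend the F-design to cumulative regret. Di et al. [13] characterize offline bandits over convex classes when the sampling distribution is given. Agarwal et al. [14] proved that the product $|\mathcal A|\log N$ is necessary for unstructured actions. Our Theorem 4.3 is a minimax statement of that kind for every structure.

**Combinatorial Dimensions.** The eluder dimension [3], the star number [15] and the dissimilarity dimension [16] give upper bounds for adaptive learning. The dilemma number comes with a converse for every class.

**Two-Point Methods.** Donoho and Liu [17] showed that two-point priors determine the difficulty of estimating a linear functional over a convex class. Here the freedom to delete actions takes the place of convexity. Our proof uses random deletion in the manner of the sampling lemma of computational geometry [18]. Our planner is a nonadaptive version of the DEC program [6, 7], and our entropy bound adapts a counting argument of Alon et al. [19].

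## 3 Problem Definition

Let $\mathcal A$ be any set of actions and let $\mathcal G\subseteq[0,1]^{\mathcal A}$ be nonempty. Each context $x$ has a known finite nonempty menu $A(x)\subseteq\mathcal A$. In round $t$ the learner sees a fresh context $x_t\sim\mathcal P$, plays $a_t\in A(x_t)$ and receives $r_t$. We take $\mathcal P$ to be discrete to avoid measurability questions. The learner knows a class $\mathcal F$ of reward functions.

**Assumption 3.1 (Realizability).** There is $f_\star\in\mathcal F$ with $r_t=f_\star(x_t,a_t)+\xi_t$. Given the past and $(x_t,a_t)$, the noise $\xi_t$ is centered and 1-subgaussian.

**Assumption 3.2 (Action Structure).** For every $x$, the slice $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$ is contained in $\mathcal G$.

For example, $\mathcal G=[0,1]^K$ describes $K$ unrelated actions. A linear class $\mathcal G$ describes rewards that are linear in the action and arbitrary in the context.

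A policy maps each $x$ to a distribution on $A(x)$. A *planner* chooses all $T$ sampling policies in advance, possibly at random. An *adaptive* learner may use past rewards. Both finally output a policy $\widehat\pi_T$. For a finite set $S$, write $\operatorname{reg}_S(g,a)=\max_S g-g(a)$, and extend this linearly to distributions over $a$. The simple regret of $\pi$ is
$$
\operatorname{SR}(\pi)=\mathbb E_{x\sim\mathcal P}\operatorname{reg}_{A(x)}\big(f_\star(x,\cdot),\pi(x)\big).
$$
The sample complexity of a problem is the least $T$ for which some learner guarantees $\mathbb E\operatorname{SR}(\widehat\pi_T)\le\epsilon$ under Assumption 3.1. We study three worst cases, each taken over all menus and all $\mathcal P$.

- $T_{\rm plan}(\mathcal G,N,\epsilon)$ is the worst case for planners over all $\mathcal F$ that satisfy Assumption 3.2 and have $|\mathcal F|\le N$.
- $T_{\rm plan}(\mathcal G,\epsilon)$ is the worst case for planners when $\mathcal G$ itself is the reward class, so that $f_\star(x,a)=g_\star(a)$ for an unknown $g_\star\in\mathcal G$.
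- $T_{\rm adapt}(\mathcal G,\epsilon)$ is the same quantity for adaptive learners.

Our lower bounds use standard Gaussian noise and allow the learner to know $\mathcal P$. Our algorithms do not use $\mathcal P$. The letters $c,C$ denote positive universal constants, and $\|h\|_q^2=\sum_a q(a)h(a)^2$.

## 4 Planning Under the Dilemma Number

A *prior* is a finitely supported distribution $\mu$ on $\mathcal G$. A *random prior* is a random variable that takes finitely many priors as values.

**Definition 4.1 (Stake and dilemma).** The *stake* of $\mu$ on a finite nonempty set $S$, and its variance at an action $a$, are
$$
B_S(\mu)=\mathbb E_{g\sim\mu}\max_{a\in S}g(a)-\max_{a\in S}\mathbb E_{g\sim\mu}g(a),\qquad V_\mu(a)=\operatorname{Var}_{g\sim\mu}g(a).
$$
A *dilemma* is a prior supported on at most two functions.

The stake equals $\min_{a\in S}\mathbb E_\mu\operatorname{reg}_S(g,a)$, the regret of acting without data. The variance measures how much one sample of $a$ reveals.

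**Definition 4.2 (Dilemma number).** $D(\mathcal G,\epsilon)$ is the supremum of the integers $d$ for which there are a finite $S\subseteq\mathcal A$ and dilemmas $\mu_1,\dots,\mu_d$, not necessarily distinct, with
$$
\frac1d\sum_{i=1}^dB_S(\mu_i)\ge\epsilon\qquad\text{and}\qquad\sum_{i=1}^dV_{\mu_i}(a)\le1\quad\text{for all }a\in S .
$$
It is $0$ if there is no such $d$.

We may always take $|S|\le2d$, since keeping one maximizer of each function can only increase the stakes. A witness therefore involves at most $2d$ functions and $2d$ actions. Keeping the dilemmas with the largest stakes gives a witness for each smaller $d$. For $\epsilon\in(0,1]$, set
$$
\varphi(\epsilon)=\frac{\epsilon}{200\log(10/\epsilon)},\qquad n(\epsilon)=16\big(1+D(\mathcal G,\varphi(\epsilon))\big).
$$

> **Algorithm 1: DilemmaPlanner and Sampler**
>
> 1. Input: the class $\mathcal F$, the horizon $T$, and $\lambda=\epsilon\,n(\epsilon)$.
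> 2. For each $x$, let $q_x$ be a distribution $q$ on $A(x)$ minimizing
> $$\sup_{\mu\text{ prior on }\mathcal F_x}\Big\{B_{A(x)}(\mu)-\lambda\sum_aq(a)V_\mu(a)\Big\}.$$
> 3. For $t=1,\dots,T$: observe $x_t$, play $a_t\sim q_{x_t}$, and record $r_t$.

**Extracting Policy $\widehat\pi_T$ from Data.** Let $\widehat f_t$ be the average of the functions $f\in\mathcal F$ under weights proportional to $\exp(-\frac14\sum_{s<t}(f(x_s,a_s)-r_s)^2)$. Define
$$
\pi_t(x)\in\arg\min_{p}\ \sup_{g\in\mathcal F_x}\Big\{\operatorname{reg}_{A(x)}(g,p)-\lambda\|g-\widehat f_t(x,\cdot)\|_{q_x}^2\Big\}, \tag{1}
$$
and output $\widehat\pi_T=\mathrm{Uniform}(\pi_1,\dots,\pi_T)$.

**Theorem 4.3.** Let $\mathcal G$ be any class and let $\epsilon\in(0,1/2)$.

(a) For $N\ge2$, Algorithm 1 gives $T_{\rm plan}(\mathcal G,N,2\epsilon)\le\lceil9\,n(\epsilon)\log N\rceil$.

(b) If $1\le d\le D(\mathcal G,4\epsilon)$ is an integer and $N\ge(2d/\epsilon)^8$, then $T_{\rm plan}(\mathcal G,N,\epsilon)\ge\frac18 d\log N$.

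**Remark 4.4.** Part (a) is proved one context at a time. It therefore holds for any finite $\mathcal F$, with $\sup_xD(\mathcal F_x,\cdot)$ in place of $D(\mathcal G,\cdot)$. In part (b) all contexts have the same menu, so the hard problem has a fixed action set, as in [1].

The next proposition shows that Theorem 4.3 recovers both rates of [1] up to logarithms. It also gives a natural class, linear rewards that saturate at a cap, for which the improvement is exponential.

**Proposition 4.5.**

(a) Every class satisfies $D(\mathcal G,\epsilon)\le\min\{|\mathcal A|,\,4d_{\rm eluder}(\mathcal G,\epsilon)\}/\epsilon^2$.

(b) Let $\mathcal A$ be the unit ball of $\mathbb R^k$, $k\ge2$, and let $\mathcal G=\{a\mapsto1+\min(0,\langle\theta,a\rangle):\|\theta\|\le1\}$. Then $D(\mathcal G,\epsilon)\le2k/\epsilon^3$, while $d_{\rm eluder}(\mathcal G,1/5)\ge e^{ck}$.

### 4.1 Proof Sketch of Theorem 4.3

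By minimax duality, the only obstruction to a good design is a random prior with large expected stake and small expected variance at every action. Such a prior need not contain any pair of functions in conflict. For example, take three actions and $g_i(a)=\mathbf 1\{a\ne i\}$. The uniform prior has stake $1/3$, yet any two functions share an optimal action. A dilemma with positive stake appears only after an action is deleted. Our central result says that deletion always works, with a loss that does not depend on the number of actions or functions.

**Theorem 4.6 (Dilemmas suffice).** Let $A\subseteq\mathcal A$ be finite and let $\epsilon,v\in(0,1]$. Suppose a random prior $\mu$ satisfies $\mathbb EB_A(\mu)\ge\epsilon$ and $\mathbb EV_\mu(a)\le v$ for all $a\in A$. Then
$$
D(\mathcal G,\varphi(\epsilon))\ge\lfloor1/(16v)\rfloor .
$$

The main step compares dilemmas with the effect of deleting one action.

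**Lemma 4.7 (Leave one action out).** Let $R$ be finite with $|R|\ge2$. Every prior $\mu$ is the mean of a random dilemma $\delta$ such that
$$
\sum_{a\in R}\big(B_R(\mu)-B_{R\setminus a}(\mu)\big)\le3\,\mathbb EB_R(\delta).
$$

Consequently, deleting a random action from a menu of size $m$ lowers the stake, on average, by at most $3/m$ times the expected stake of a random dilemma. We first subsample to a menu of size $\operatorname{poly}(1/\epsilon)/v$. On menus of size $c\epsilon^2/v$ the stake is already small. The sum of $1/m$ between these sizes is $O(\log(1/\epsilon))$, so some intermediate menu carries dilemmas with stake of order $\epsilon/\log(1/\epsilon)$.

Part (a) then follows from duality and a regression bound. For part (b), each candidate reward function resolves a dilemma independently at each context. A policy can be good for only $O(1/\epsilon^2)$ of these resolutions, and each sample reveals $O(1/d)$ nats. The complete proofs are in Appendix B.

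## 5 Planning with Arbitrary Reward Classes

We now let $\mathcal G$ itself be the reward class. It may be infinite, so $\log N$ has no meaning. The usual remedy is to assume a bound on covering numbers. Here no such assumption is needed.

**Theorem 5.1.** Let $\mathcal G$ be any class and let $\epsilon\in(0,1/2)$. Then
$$
T_{\rm plan}(\mathcal G,\epsilon)\ge\epsilon\,D(\mathcal G,4\epsilon).
$$
If $n=n(\epsilon)$ and $n'=n(1/(35\sqrt n))$ are finite, then
$$
T_{\rm plan}(\mathcal G,2\epsilon)\le C\,n^{3/2}\,n'\log^2(nn').
$$

Substitution gives the following characterization.

**Corollary 5.2.** $T_{\rm plan}(\mathcal G,\epsilon)$ is finite for all $\epsilon$ if and only if $D(\mathcal G,\epsilon)$ is finite for all $\epsilon$. Moreover, let $d,r\ge1$. If either quantity is at most $(d/\epsilon)^r$ for all $\epsilon\in(0,1/2)$, then the other is at most $(2d/\epsilon)^{Cr^2}$ for all such $\epsilon$.

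The reason is that a class with large entropy contains a hard search problem on some menu. To state this, define
$$
U(\epsilon)=\sup\Big\{\frac1{\max_{a\in S}V_\mu(a)}:\ S\text{ finite},\ \mu\text{ a prior with }B_S(\mu)\ge\epsilon\Big\},
$$
with $\sup\emptyset=0$. Theorem 4.6, applied to a single prior, gives $U(\epsilon)\le n(\epsilon)$.

**Lemma 5.3 (Entropy bound).** Let $\tau\in(0,1)$ and $\kappa(\tau)=(1+U(\tau/5))/\tau$. On any set of $m$ actions, $\mathcal G$ has a $\tau$-cover $\mathcal H\subseteq\mathcal G$ in the supremum norm with
$$
\log|\mathcal H|\le C\kappa(\tau)\log^2(2m/\tau).
$$

The planner is still Algorithm 1. During extraction, we build a cover on the actions of the first half of the sample and run the regression on the second half. The proofs are in Appendix C.

## 6 Gap Between Experiment Planning and Adaptive Learning

An adaptive learner can tailor its design to its current beliefs. It faces one prior at a time, so its exploration cost is measured by $U$. This is a form of the convexified DEC, maximized over menus. We also need the logarithm of the fractional covering number [8, 9], maximized over menus:
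$$
L(\epsilon)=\sup_{S\text{ finite}}\ \min_{p}\ \sup_{g\in\mathcal G}\ \log\frac1{p\{a\in S:\operatorname{reg}_S(g,a)\le\epsilon\}} .
$$

**Theorem 6.1.** Let $\mathcal G$ be any class and let $\epsilon\in(0,1/4)$. Then
$$
T_{\rm adapt}(\mathcal G,\epsilon)\ge\max\big\{4\epsilon^2U(2\epsilon),\ L(2\epsilon)-\log4\big\}.
$$
Suppose $U$ and $L$ are finite at all scales. Put $\tau=\frac17\sqrt{\epsilon/(1+U(\epsilon))}$ and $\kappa=\kappa(\tau)$. Then
$$
T_{\rm adapt}(\mathcal G,4\epsilon)\le C\,\kappa\,\tau^{-2}\big(L(\epsilon)+\log\kappa\big)^2 .
$$
Finally, $T_{\rm adapt}(\mathcal G,\cdot)$ is finite at all scales if and only if $T_{\rm plan}(\mathcal G,\cdot)$ is.

So the same classes are learnable with and without adaptivity. Adaptive learning is polynomial exactly when $U$ and $L$ are polynomial, and planning is polynomial exactly when $D$ is.

These conditions differ. The tree example of [1] does not show this in our model, because a menu consisting of its leaves is hard for adaptive learners too. The following class is easy for adaptive learners on every menu.

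**Proposition 6.2.** Let $\mathcal A=[K]$, $K\ge2$, and $\mathcal G=\{g_1,\dots,g_K\}$, where $g_i(a)=\mathbf 1\{a=i\}+\frac12\mathbf 1\{a<i\}$. Then
$$
T_{\rm plan}(\mathcal G,1/16)\ge\lfloor K/2\rfloor/16,\qquad T_{\rm adapt}(\mathcal G,\epsilon)\le\operatorname{poly}(1/\epsilon)\log^2K .
$$

The proofs are in Appendix D.

## 7 Conclusion

In the worst case over menus, the difficulty of experiment planning is determined by pairs of reward functions. The dilemma number gives the minimax cost per nat of model uncertainty for every action structure. It also decides, for every reward class, whether planning is possible with polynomially many samples.

Several questions remain. We do not know whether the logarithm in $\varphi$ is necessary, and we have not optimized the polynomials in Sections 5 and 6. Our lower bounds are worst-case, so a particular distribution of menus may be easier. The results are statistical, and we make no claim about the computational cost of Algorithm 1.

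## A Supporting Lemmas

We use the following standard facts.

*Minimax theorem.* If $S$ is finite, $Y$ is any nonempty set and $\psi:S\times Y\to\mathbb R$ is bounded, then
$$
\min_q\sup_{y}\mathbb E_{a\sim q}\psi(a,y)=\sup_\nu\min_a\mathbb E_{y\sim\nu}\psi(a,y),
$$
where $\nu$ ranges over finitely supported distributions on $Y$.

*Divergences.* With standard Gaussian noise, the laws of a run under mean rewards $f$ and $f'$ satisfy $\mathrm{KL}(P_f\|P_{f'})=\frac12\sum_t\mathbb E_f(f-f')(x_t,a_t)^2$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Fano's inequality gives, for every event $E$,
$$
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2. \tag{2}
$$

The next lemma is the usual exponential weights bound; see for example [20].

**Lemma A.1.** Let $\mathcal H$ be a finite class of $[0,1]$-valued functions. Let $\widehat f_t$ be its average under the weights of Section 4. The points $z_t=(x_t,a_t)$ may be chosen adaptively. For every $h^\circ\in\mathcal H$,
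$$
\sum_{t\le T}\mathbb E(\widehat f_t-f_\star)(z_t)^2\le9\log|\mathcal H|+3\sum_{t\le T}\mathbb E(h^\circ-f_\star)(z_t)^2 .
$$

*Proof.* Put $u_t(h)=(h-f_\star)(z_t)$ and $\ell_t(h)=u_t(h)^2-2u_t(h)\xi_t$. The weights $w_t$ are proportional to the terms of
$$
W_t=\frac1{|\mathcal H|}\sum_h\exp\Big(-\frac14\sum_{s<t}\ell_s(h)\Big).
$$
Condition on the past and on $z_t$. Subgaussianity gives $\mathbb Ee^{-\ell_t(h)/4}\le e^{-u_t(h)^2/8}\le1-u_t(h)^2/9$. By Jensen's inequality,
$$
\mathbb E\log(W_{t+1}/W_t)\le-\tfrac19\mathbb E_{h\sim w_t}u_t(h)^2\le-\tfrac19(\widehat f_t-f_\star)(z_t)^2 .
$$
Sum over $t$ and use $\mathbb E\log W_{T+1}\ge-\log|\mathcal H|-\frac14\sum_t\mathbb Eu_t(h^\circ)^2$. ∎

**Lemma A.2.** Let $\mu$ give mass $p$ to $g$ and mass $1-p$ to $g'$. Put $\omega=p(1-p)$ and $h=g-g'$. Then $V_\mu(a)=\omega h(a)^2$ and $B_S(\mu)\le2\omega\max_S|h|\le2\omega$.

*Proof.* The variance formula is immediate. Let $a$ and $a'$ maximize $g$ and $g'$ on $S$. Playing them with probabilities $p$ and $1-p$ has expected regret $\omega(h(a)-h(a'))$. ∎

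## B Proofs of Section 4

### B.1 Proof of Lemma 4.7

We begin with a pairing claim.

*Claim.* Let $\alpha,\beta\ge0$ be functions on the support of $\mu$, with disjoint supports. Suppose that each $b\in R$ satisfies $\operatorname{reg}_R(\cdot,b)\ge\alpha$ everywhere or $\operatorname{reg}_R(\cdot,b)\ge\beta$ everywhere. Then $\mu$ is the mean of a random dilemma $\delta$ with $\mathbb EB_R(\delta)\ge\min\{\mathbb E_\mu\alpha,\mathbb E_\mu\beta\}$.

We may assume that both means are positive. Let $\gamma=1/\max\{\mathbb E\alpha,\mathbb E\beta\}$. For each pair with $\alpha(g)>0$ and $\beta(g')>0$, form the measure with
$$
\text{mass }\gamma\mu(g)\mu(g')\beta(g')\text{ at }g,\qquad\text{mass }\gamma\mu(g)\mu(g')\alpha(g)\text{ at }g' .
$$
The total mass placed on $g$ is $\gamma\mu(g)\mathbb E\beta\le\mu(g)$, and likewise for $g'$. Assign the remaining mass to point masses. After normalization, this writes $\mu$ as a mixture of dilemmas.

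For every $b\in R$, the integral of $\operatorname{reg}_R(\cdot,b)$ against the measure of the pair $(g,g')$ is at least $\gamma\mu(g)\mu(g')\alpha(g)\beta(g')$. Summing over pairs gives $\mathbb EB_R(\delta)\ge\gamma\,\mathbb E\alpha\,\mathbb E\beta$, which proves the claim.

Now let $u(g,a)=\max_Rg-\max_{R\setminus a}g$. This is positive only if $a$ is the unique maximizer of $g$. Also $\operatorname{reg}_R(g,b)\ge u(g,a)$ whenever $b\ne a$. Put $w_a=\mathbb E_\mu u(g,a)$ and $\ell_a=\mathbb E_\mu\operatorname{reg}_R(g,a)$. Then
$$
B_R(\mu)-B_{R\setminus a}(\mu)\le\min\{w_a,\ell_a\}. \tag{3}
$$
The first bound holds because deleting $a$ cannot increase the largest mean. The second holds because $B_R(\mu)\le\ell_a$ and stakes are nonnegative.

Number the actions so that $w_1\ge w_2\ge\cdots$. We apply the claim twice.

- With $\alpha=u(\cdot,1)$ and $\beta=\operatorname{reg}_R(\cdot,1)$, it gives expected stake at least $s_1=\min\{w_1,\ell_1\}$.
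- With $\alpha=\sum_{a\text{ odd}}u(\cdot,a)$ and $\beta=\sum_{a\text{ even}}u(\cdot,a)$, it gives expected stake at least $s_2=\sum_{a\text{ even}}w_a\ge\frac12\sum_{a\ge2}w_a$.

By (3), the sum in the lemma is at most $s_1+2s_2$. Take the better of the two decompositions. ∎

### B.2 Proof of Theorem 4.6

We may assume $v\le1/16$.

**Step 1: a small menu.** We find a set $S$ and a random prior $\nu$ with
$$
|S|\le(10/\epsilon)^6/v,\qquad\mathbb EB_S(\nu)\ge\epsilon/2,\qquad\mathbb EV_\nu(a)\le3v\ \text{ for all }a\in S. \tag{4}
$$
Let $M=\lceil4/(\epsilon v)\rceil$ and $k=\lceil(10/\epsilon)^5\rceil$. Then $Mv\le5/\epsilon$ and $Mk\le(10/\epsilon)^6/v$.

Draw independent copies $\mu_1,\dots,\mu_M$ of $\mu$. For each $i$, draw a group $g_{i1},\dots,g_{ik}$ independently from $\mu_i$, and let $\nu_i$ be its empirical distribution. Let $\bar g_i$ and $\widehat g_i$ be the mean functions of $\mu_i$ and $\nu_i$. Let $a_{ij}$ maximize $g_{ij}$ on $A$, with ties broken by a fixed rule.

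Call an action $a$ *overloaded* if $\frac1M\sum_iV_{\nu_i}(a)>3v$. Let $S$ consist of the actions $a_{ij}$ that are not overloaded. Define $\Delta_i=\max_{i',j'}|(\widehat g_i-\bar g_i)(a_{i'j'})|$ and
$$
Y=\frac1{Mk}\sum_{i,j}\Big(g_{ij}(a_{ij})-\max_A\bar g_i-\Delta_i-\mathbf 1\{a_{ij}\text{ is overloaded}\}\Big).
$$
If $S$ is empty, then $Y\le0$. Otherwise $\frac1M\sum_iB_S(\nu_i)\ge Y$. By symmetry,
$$
\mathbb EY\ge\epsilon-\mathbb E\Delta_1-\mathbb P(a_{11}\text{ is overloaded}).
$$

To bound the probability, condition on group 1. Its contribution to the load of $a_{11}$ is at most $1/M\le v$. The variables $V_{\nu_i}(a_{11})$, $i\ge2$, are independent, lie in $[0,1]$, and have mean at most $v$. By Chebyshev's inequality, their contribution exceeds $2v$ with probability at most $1/(Mv)\le\epsilon/4$.

To bound $\Delta_1$ we use fourth moments. Take at most $k$ i.i.d. centered variables in $[-1,1]$ with variance $\sigma^2$. Their sum divided by $k$ has fourth moment at most $3\sigma^2/k^2$.

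An action $a_{i'j'}$ with $i'\ne1$ is independent of $\mu_1$ and of group 1. It therefore contributes a fourth moment of at most $3v/k^2$. For the action $a_{1j}$, remove the $j$th term of $\widehat g_1-\bar g_1$ at a cost of $1/k$. Given $\mu_1$ and $g_{1j}$, the rest has fourth moment at most $3/k^2$. Hence
$$
\mathbb E\Delta_1\le\frac1k+\Big(\frac{3Mv+3}k\Big)^{1/4}\le\frac1k+\Big(\frac{18}{\epsilon k}\Big)^{1/4}\le\frac\epsilon4 .
$$
So some outcome has $Y\ge\epsilon/2$. Fix it, and let $\nu$ be uniform over $\nu_1,\dots,\nu_M$. This proves (4).

**Step 2: random deletion.** Let $b_m$ be the average of $\mathbb EB_R(\nu)$ over the subsets $R\subseteq S$ of size $m$. Then $b_1=0$ and $b_{|S|}\ge\epsilon/2$. Writing $\bar g$ for the mean of $\nu$, we have
$$
B_R(\nu)\le\mathbb E_{g\sim\nu}\max_R(g-\bar g)\le\Big(\sum_{a\in R}V_\nu(a)\Big)^{1/2}.
$$
Thus $b_m\le\sqrt{3mv}$.

Let $m_0=\max\{1,\lfloor\epsilon^2/(48v)\rfloor\}$. Then $b_m\le\epsilon/4$ for $m\le m_0$, which forces $|S|>m_0$. Since $m_0\ge\epsilon^2/(96v)$,
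$$
\sum_{m_0<m\le|S|}\frac1m\le\log\frac{|S|}{m_0}\le8\log(10/\epsilon).
$$
The increments $b_m-b_{m-1}$ over this range sum to at least $\epsilon/4$. So some $m\ge2$ satisfies
$$
m(b_m-b_{m-1})\ge\frac{\epsilon}{32\log(10/\epsilon)} .
$$
The left side is the average, over sets $R$ of size $m$, of $\sum_{a\in R}\mathbb E[B_R(\nu)-B_{R\setminus a}(\nu)]$. Fix an $R$ that attains at least this average, and apply Lemma 4.7 to each value of $\nu$. We obtain a random dilemma $\delta$ with
$$
\mathbb EB_R(\delta)\ge\frac{\epsilon}{96\log(10/\epsilon)}\ge2\varphi(\epsilon),\qquad\mathbb EV_\delta(a)\le3v\ \text{ for all }a\in R.
$$
The variance bound follows from the law of total variance.

**Step 3: rounding.** Let $d=\lfloor1/(16v)\rfloor$ and draw independent copies $\delta_1,\dots,\delta_d$ of $\delta$. For each $\delta_i$, mark a maximizer in $R$ of each of its functions. Call $i$ *good* if $\sum_{i'\ne i}V_{\delta_{i'}}(a)\le3/4$ at each of its marked actions.

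Given $\delta_i$, Markov's inequality shows that $i$ fails to be good with probability at most $2\cdot3vd/(3/4)\le1/2$. So some outcome has
$$
\sum_{i\text{ good}}B_R(\delta_i)\ge\varphi(\epsilon)d .
$$
Fix this outcome. Let $R'$ be the set of marked actions of good indices, and replace the other dilemmas by point masses. Passing from $R$ to $R'$ does not lower the stake of any good dilemma. At each action of $R'$ the variances sum to at most $3/4+1/4=1$. This witnesses $D(\mathcal G,\varphi(\epsilon))\ge d$. ∎

### B.3 Proof of Theorem 4.3(a)

Assume that $n=n(\epsilon)$ is finite. Fix $x$ and write $A=A(x)$. For a random prior $\mu$ on $\mathcal F_x$, put $W=\max_{a\in A}\mathbb EV_\mu(a)$.

If $W\le1/n$, then $\mathbb EB_A(\mu)<\epsilon$. Otherwise Theorem 4.6 would give $D(\mathcal G,\varphi(\epsilon))\ge n/16$, which contradicts the definition of $n$.

If $W>1/n$, use $\mu$ with probability $1/(nW)$ and a point mass otherwise. The first case then gives $\mathbb EB_A(\mu)<\epsilon nW$.

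In both cases $\mathbb EB_A(\mu)\le\epsilon+\lambda W$. By the minimax theorem, the design $q_x$ satisfies
$$
B_A(\mu)\le\epsilon+\lambda\sum_aq_x(a)V_\mu(a)\qquad\text{for every prior }\mu\text{ on }\mathcal F_x .
$$
For any $y\in\mathbb R^A$, the sum is at most $\mathbb E_{g\sim\mu}\|g-y\|_{q_x}^2$. A second use of the minimax theorem gives a distribution $p$, depending on $y$, such that
$$
\operatorname{reg}_A(g,p)\le\epsilon+\lambda\|g-y\|_{q_x}^2\qquad\text{for all }g\in\mathcal F_x .
$$
The rule (1) has this property for $y=\widehat f_t(x,\cdot)$. Take $g=f_\star(x,\cdot)$ and average over $x$ and $t$. Since $(x_t,a_t)$ is independent of $\widehat f_t$,
$$
\mathbb E\operatorname{SR}(\widehat\pi_T)\le\epsilon+\frac\lambda T\sum_{t\le T}\mathbb E(\widehat f_t-f_\star)(x_t,a_t)^2. \tag{5}
$$
By Lemma A.1 with $h^\circ=f_\star$, the right side is at most $\epsilon+9\epsilon n\log N/T$. ∎

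### B.4 Proof of Theorem 4.3(b)

Let $S$ and $(\mu_i)_{i\in\mathbb Z_d}$ witness $D(\mathcal G,4\epsilon)\ge d$, with $|S|\le2d$. Put $M=\lfloor N/d\rfloor$. The assumption on $N$ gives $M\ge2d$ and $16\epsilon^2M\ge\sqrt N$.

A context is a tuple $x=(s,(g^{ij})_{i\in\mathbb Z_d,\,j\in[M]})$. Under $\mathcal P$, the shift $s$ is uniform on $\mathbb Z_d$. Given $s$, the functions $g^{ij}\sim\mu_{i+s}$ are independent. Every menu is $S$. The class consists of the $dM\le N$ functions $f_{ij}(x,\cdot)=g^{ij}$. Let $\bar f_i(x,\cdot)$ be the mean of $\mu_{i+s}$.

Fix a planner and draw $(I,J)$ uniformly. Let $P$ be the joint law of $(I,J)$ and the run with mean reward $f_{IJ}$. Let $Q$ be the same law with mean reward $\bar f_I$.

*Each sample carries little information.* Put
$$
Y(x,a)=\frac1{dM}\sum_{i,j}(f_{ij}-\bar f_i)(x,a)^2 .
$$
Given $s$, this is an average of $dM$ independent variables in $[0,1]$, and its mean is at most $1/d$. Its variance is therefore at most $1/(d^2M)$. It follows that
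$$
\mathbb E_x\max_{a\in S}Y(x,a)\le\frac1d+\sqrt{\frac{2d}{d^2M}}\le\frac2d .
$$
For a planner, $(x_t,a_t)$ is independent of $(I,J)$. Hence $\mathrm{KL}(P\|Q)=\frac12\sum_t\mathbb EY(x_t,a_t)\le T/d$.

*Each policy is good for few functions.* Fix $i$ and a policy $\pi$. Suppose $\pi$ has simple regret at most $2\epsilon$ under $f_{ij}$ for all $j$ in a set $\mathcal J$ of size $k\ge1$. Let $\widehat f=\frac1k\sum_{j\in\mathcal J}f_{ij}$. Averaging the $k$ regrets gives
$$
2\epsilon\ge\mathbb E_sB_S(\mu_{i+s})-\mathbb E_x\max_{a\in S}|(\widehat f-\bar f_i)(x,a)|\ge4\epsilon-\frac1{2\sqrt k}.
$$
For the last step, note that $\mu_{i+s}$ has at most two atoms. The maximum is therefore at most the deviation of a binomial proportion from its mean. We conclude that $k\le1/(16\epsilon^2)$.

Let $E$ be the event that the output has simple regret at most $2\epsilon$ under $f_{IJ}$. Under $Q$ the output is independent of $J$ given $I$. So $Q(E)\le1/(16\epsilon^2M)\le N^{-1/2}$. If $T\le\frac18d\log N$, then (2) and $N\ge2^{16}$ give
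$$
P(E)\le\frac{2(T/d+\log2)}{\log N}\le\frac38 .
$$
The expected simple regret under $P$ is then larger than $\epsilon$. ∎

### B.5 Proof of Proposition 4.5

Take a witness of size $d$ on $S$, with stakes $s_i$. Use $\omega_i$ and $h_i$ from Lemma A.2, and write $\|h\|_\infty=\max_S|h|$. Then
$$
\epsilon d\le2\sum_i\omega_i\|h_i\|_\infty,\qquad\sum_i\omega_i\le\frac d4,\qquad\sum_i\omega_ih_i(a)^2\le1\ \text{ for }a\in S .
$$

(a) We have $\sum_i\omega_i\|h_i\|_\infty^2\le|S|$. Cauchy–Schwarz gives $\epsilon d\le\sqrt{d|S|}$, which is the first bound.

For the second, recall the definition from [3]. An action $a$ is $\tau$-independent of a sequence if some difference $h$ of two functions in $\mathcal G$ has $h(a)>\tau$, while its squares over the sequence sum to at most $\tau^2$. The number $d_E=d_{\rm eluder}(\mathcal G,\epsilon)$ is the largest length, over $\tau\ge\epsilon$, of a sequence in which each term is $\tau$-independent of its predecessors.

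For $\tau\ge\epsilon$, take such a sequence in $S$ that cannot be extended. If $\|h_i\|_\infty>\tau$, the squares of $h_i$ over this sequence sum to more than $\tau^2$. Hence $\sum_i\omega_i\mathbf 1\{\|h_i\|_\infty>\tau\}\le d_E/\tau^2$. Integrating in $\tau$ gives
$$
\sum_i\omega_i\|h_i\|_\infty\le\frac{\epsilon d}4+\frac{d_E}\epsilon .
$$
Therefore $d\le4d_E/\epsilon^2$.

(b) Consider a dilemma with $s_i>0$ and parameters $\theta,\theta'$. Put $u(a)=\langle\theta-\theta',a\rangle$. At each $a\in S$, one of the two functions has regret at least $s_i$, and so has value at most $1-s_i$. This implies $|h_i(a)|\ge\min\{s_i,|u(a)|\}$. Also $\|u\|_\infty\ge\|h_i\|_\infty\ge s_i$, so $|h_i(a)|\ge s_i|u(a)|/\|u\|_\infty$.

By [11], there is a distribution $q$ on $S$ with $\|u\|_\infty^2\le k\|u\|_q^2$ for every linear $u$. Using $\omega_i\ge s_i/2$ and Jensen's inequality,
$$
1\ge\sum_i\omega_i\|h_i\|_q^2\ge\sum_i\frac{s_i^3}{2k}\ge\frac{d\epsilon^3}{2k}.
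$$

For the eluder dimension, take at least $e^{ck}$ unit vectors $y_i\in\mathbb R^{k-1}$ with pairwise inner products at most $1/2$. Set $a_i=(y_i,1)/\sqrt2$ and $\theta_i=(-y_i,\frac12)/\sqrt2$. The function with parameter $\theta_i$ equals $3/4$ at $a_i$ and $1$ at every other $a_j$. Comparing it with $\theta=0$ shows that each $a_i$ is $\frac15$-independent of the others. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.3

Let $\mathcal H\subseteq\mathcal G$ be a maximal family with pairwise distances greater than $\tau$ on the $m$ actions. It is a $\tau$-cover. Round its values down to multiples of $\rho=\tau/(16m)$. There are $b\le1+1/\rho$ levels. Any two rounded functions differ by at least $3\tau/4$ at some action.

A *cube* of a family of rounded functions consists of a set $J$ of actions and two levels $l_a,h_a$ for each $a\in J$. We require that $h_a-l_a\ge3\tau/4$ and that all $2^{|J|}$ patterns of these levels occur in the family. Every nonempty family has the empty cube.

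*Cubes are small.* The intervals $[l_a+\tau/4,\,h_a-\tau/4]$ lie in $[0,1]$ and have length at least $\tau/4$. So some point belongs to those indexed by a set $S\subseteq J$ with $|S|\ge\tau|J|/4$.

Suppose $|S|\ge2$. For each $a\in S$, choose $g_a\in\mathcal H$ whose rounding is high at $a$ and low on $S\setminus a$. Let $\mu$ be uniform on these functions. Under $g_a$, every other action of $S$ has regret at least $\tau/2-\rho$. Thus
$$
B_S(\mu)\ge\frac12\Big(\frac\tau2-\rho\Big)\ge\frac\tau5,\qquad V_\mu(a)\le\frac1{|S|}+\rho^2\le\frac2{|S|}.
$$
So $|S|\le2U(\tau/5)$. In all cases $|J|\le8\kappa(\tau)$.

*Large families have many cubes.* This part follows [19]. Put $\Gamma=2mb^2$. We show by induction that a subfamily of size $s\ge\Gamma^j$ has at least $2^j$ cubes. The case $j=0$ is clear.

For $j\ge1$, form at least $s/3$ disjoint pairs. Each pair takes levels $l,h$ with $h-l\ge3\tau/4$ at some action $a$. There are at most $mb^2/2$ such triples $(a,l,h)$, so one of them serves at least $s/\Gamma$ pairs. Consider the two subfamilies with values $l$ and $h$ at $a$. Each has at least $2^{j-1}$ cubes, and none of these involves $a$. A cube of either is a cube of the whole family. A cube of both yields a further cube by adjoining $(a,l,h)$. This completes the induction.

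There are at most $\Gamma^{8\kappa(\tau)}$ cubes with $|J|\le8\kappa(\tau)$. Hence $\log|\mathcal H|\le(1+8\kappa(\tau)\log_2\Gamma)\log\Gamma$, which proves the lemma. ∎

### C.2 Regression without a given cover

**Lemma C.1.** Let $\tau\in(0,1/2)$ and suppose $\kappa=\kappa(\tau)$ is finite. Let $Z_1,Z_2,\dots$ be i.i.d. observed sets of at most $K$ actions, each independent of the past. Put $m=\lceil C\kappa\tau^{-2}\log^2(2K\kappa)\rceil$ for a large enough $C$. Let $\mathcal H$ be the cover of Lemma 5.3 on $Z_1\cup\dots\cup Z_m$. Run the estimator of Lemma A.1 over $\mathcal H$ in rounds $m+1,\dots,2m$, with actions $a_t\in Z_t$. Then, for every $g_\star\in\mathcal G$,
$$
\frac1m\sum_{t=m+1}^{2m}\mathbb E(\widehat f_t-g_\star)(a_t)^2\le42\tau^2 .
$$

*Proof.* Recall that $\kappa\ge1/\tau$. For large $C$, Lemma 5.3 gives covers of logarithmic size at most $\tau^2m/10$ on any $2mK$ actions. Write $e(g,Z)=\max_Z|g-g_\star|$. Let $E$ be the event that some $g\in\mathcal G$ has $e(g,Z_t)\le\tau$ for all $t\le m$, although $\mathbb P_Z(e(g,Z)>3\tau)>\tau^2$.

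We bound $\mathbb P(E)$ by double sampling [21]. Draw an independent sample $Z'_1,\dots,Z'_m$. On $E$, Chebyshev's inequality shows that, with probability at least $1/2$, the offending $g$ has $e(g,Z'_t)>3\tau$ for at least $\tau^2m/2$ indices.

Take a $\tau$-cover on the union of both samples. On the event just described, some element $h$ of this cover has $e(h,Z_t)\le2\tau$ for all $t$, and $e(h,Z_t')>2\tau$ for at least $\tau^2m/2$ indices. Now swap $Z_t$ and $Z_t'$ independently with probability $1/2$. This preserves the joint law and the union. For fixed $h$, the stated pattern has probability at most $2^{-\tau^2m/2}$. Therefore
$$
\mathbb P(E)\le2e^{\tau^2m/10}\,2^{-\tau^2m/2}\le\tau^2 .
$$

Let $h^\circ\in\mathcal H$ be within $\tau$ of $g_\star$ on the first sample. For $t>m$, we get $\mathbb E\,e(h^\circ,Z_t)^2\le9\tau^2+\tau^2+\tau^2$. Apply Lemma A.1 conditionally on the first $m$ rounds. The average error is at most $9\tau^2+33\tau^2$. ∎

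### C.3 Proof of Theorem 5.1

*Upper bound.* Run Algorithm 1 with $\mathcal F_x=\mathcal G$. The sets $Z_t=\{a_t\}$ are i.i.d. Apply Lemma C.1 with $K=1$ and $\tau=1/(7\sqrt n)$. Output the uniform mixture of the policies (1) for $m<t\le2m$.

The argument for (5) bounds the expected simple regret by $\epsilon+42\epsilon n\tau^2\le2\epsilon$. Since $U(\tau/5)\le n'$, we have $\kappa(\tau)\le14\sqrt n\,n'$. So the number of samples is $2m\le Cn^{3/2}n'\log^2(nn')$.

*Lower bound.* Take a witness of size $d$ for $D(\mathcal G,4\epsilon)$, and use a single context with menu $S$. Keep the dilemmas with stake $s_i\ge2\epsilon$. Their stakes sum to at least $2\epsilon d$. By Lemma A.2, their weights $\omega_i$ sum to at least $\epsilon d$.

Let $\mathrm{KL}_i$ be the divergence between the runs under the two functions of dilemma $i$. A planner's actions have the same law under all reward functions. Hence
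$$
\sum_i\omega_i\mathrm{KL}_i=\frac12\sum_t\mathbb E\sum_i\omega_ih_i(a_t)^2\le\frac T2 .
$$
If $T<\epsilon d$, some kept dilemma has $\mathrm{KL}_i<1/2$. Its two runs are then at total variation distance less than $1/2$. Every output has expected regret at least $s_i$ under the prior $\mu_i$. Integrating over the common part of the two laws shows that the Bayes regret exceeds $s_i/2\ge\epsilon$. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

*Lower bounds.* These are the change of measure arguments of [6] and [8]. We use a single context with menu $S$.

Suppose $B_S(\mu)\ge2\epsilon$ and $\max_SV_\mu=v$. Let $Q$ be the law of the run when the mean reward is the mean of $\mu$. Then $\mathbb E_{g\sim\mu}\mathrm{KL}(Q\|P_g)\le Tv/2$, so $\mathbb E_{g\sim\mu}\mathrm{TV}(Q,P_g)\le\sqrt{Tv}/2$. Under $Q$ the output does not depend on $g$. The Bayes regret is therefore at least $2\epsilon-\sqrt{Tv}/2$. This forces $T\ge4\epsilon^2/v$.

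Next, draw an action from the output policy of a learner with expected regret at most $\epsilon$. Under $P_g$ it is $2\epsilon$-optimal with probability at least $1/2$. Let $p$ be its law when all mean rewards are zero. Since $\mathrm{KL}(P_g\|P_0)\le T/2$, inequality (2) gives $p\{a:\operatorname{reg}_S(g,a)\le2\epsilon\}\ge e^{-T}/4$ for every $g$. Thus $L(2\epsilon)\le T+\log4$.

*Upper bound.* At each context, draw a shortlist $Z$ of $K=\lceil e^{L(\epsilon)}\log(1/\epsilon)\rceil$ independent actions. Use the distribution that attains the minimum in $L(\epsilon)$ for that menu. The shortlist contains an $\epsilon$-optimal action with probability at least $1-\epsilon$. Restricting to it therefore costs at most $2\epsilon$ in expectation. The shortlists of different rounds are i.i.d.

Put $\lambda=1+U(\epsilon)$. By the definition of $U$, every prior satisfies $B_Z(\mu)\le\epsilon+\lambda\max_ZV_\mu$. Apply the minimax theorem to pairs of actions in $Z$. For each $y\in\mathbb R^Z$, it gives distributions $p,q$ on $Z$ with
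$$
\operatorname{reg}_Z(g,p)\le\epsilon+\lambda\|g-y\|_q^2\qquad\text{for all }g\in\mathcal G .
$$
Use the estimator of Lemma C.1. In round $t>m$, sample from the distribution $q$ for $Z=Z_t$ and $y=\widehat f_t$. The output policy draws a uniform $t\in\{m+1,\dots,2m\}$ and a fresh shortlist, and then plays the corresponding $p$.

Its expected simple regret is at most $2\epsilon+\epsilon+42\lambda\tau^2\le4\epsilon$. Since $\kappa\ge7/\sqrt\epsilon$, we have $\log(2K\kappa)\le C(L(\epsilon)+\log\kappa)$. So $2m$ satisfies the stated bound.

*Equivalence.* Every planner is an adaptive learner. Conversely, suppose $T_{\rm adapt}$ is finite at all scales. Then so is $L$. With a single context, a planner can draw a shortlist as above, sample its actions equally often, and output the empirically best one. This achieves regret $3\epsilon$ with a sample size that depends only on $K$ and $\epsilon$. The lower bound in Appendix C.3 uses only a single context, so $D$ is finite at all scales. Now apply Theorem 5.1. ∎

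### D.2 Proof of Proposition 6.2

The uniform dilemma on $\{g_{2i-1},g_{2i}\}$ has stake $1/4$ on $[K]$. Its variance vanishes outside $\{2i-1,2i\}$. So $D(\mathcal G,1/4)\ge\lfloor K/2\rfloor$, and Theorem 5.1 gives the planning bound.

Clearly $L(\epsilon)\le\log K$. By Theorem 6.1, it remains to show that $U(\epsilon)\le16/\epsilon$. Let $B_S(\mu)\ge\epsilon$. The restriction of $g_i$ to $S$ records exactly whether $i<a$, $i=a$ or $i>a$ for each $a\in S$. The distinct restrictions are therefore linearly ordered by $i$.

A median restriction under $\mu$ has mass at most $1-\epsilon$, since otherwise its best action would have expected regret below $\epsilon$. So the restrictions strictly on one side of it have total mass $p\in[\epsilon/2,1/2]$. Membership in that side is determined by the value at a single action $a\in S$. Distinct values differ by at least $1/2$. Hence $V_\mu(a)\ge p(1-p)/4\ge\epsilon/16$. ∎
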